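# EF Model Checking Beyond Gap-Order Constraints: A Dichotomy and a Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study counter systems over ℕ or ℤ whose transitions may use positive gap-order constraints together with a fixed finite set Γ of relations. We show that EF model checking is decidable if and only if Γ with the order has a decidable first-order theory and every Γ-system has finite diameter. The diameter condition holds for a large class of *growth constraints*, including $y\ge x+z$ and $y\ge 2^x$ over ℕ.

We then determine when it holds for linear constraints. Over ℕ we give a decidable criterion for all relations defined by existentially quantified systems of linear inequalities. For quantifier-free systems there are exactly two maximal classes. Over ℤ we classify all finite sets of single linear inequalities. For these languages the same criteria characterize semilinearity of all reachability relations, decidability of weak bisimilarity with finite-state systems, and termination of bottom-up Datalog evaluation.

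## 1 Introduction

Programs over the integers are commonly modeled by counter machines, which are Turing complete with only two counters [14]. One way to recover decidability is to leave the control structure arbitrary and to restrict the constraints between old and new counter values.

Gap-order constraint systems (GCS) allow only conjunctions of clauses $x-y\ge k$ with $k\ge0$. Mayr and Totzke [13] proved that the logic EF, which nests reachability and negation freely, is decidable for them. Allowing negative $k$ brings back counter machines. We ask where the border lies: which constraints can be added to GCS while EF stays decidable?

**Previous work.** Revesz [16] showed that bottom-up evaluation of Datalog with gap-order constraints terminates; see also [6]. Toman and Chomicki [20] added periodicity constraints. Revesz [17] found further terminating classes, based on inequalities with only positive coefficients, inequalities with only negative coefficients, and half-addition constraints. For temporal logics, Čerāns [4] proved CTL undecidable already for order constraints. Bozzelli and Pinchinat [3] showed that existential CTL\* is PSPACE-complete for GCS, and [13] separates the decidable fragment EF from the undecidable fragment EG.

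These results concern particular constraint languages. Other approaches allow stronger arithmetic but restrict the control structure, as in the acceleration of single loops [2], or the meaning of predicates, as in limit Datalog [11]. To our knowledge, no necessary and sufficient condition on the constraint language was known.

**Our contribution.** Call a finite set Γ of relations *bounded* if in each Γ-system the lengths of shortest runs between configurations are bounded.

1. For arbitrary Γ over ℕ or ℤ, EF model checking is decidable exactly when Γ is bounded and has a decidable first-order theory (Theorem 8). If Γ is unbounded, one fixed formula is already undecidable.
2. Every finite set of growth relations is bounded (Theorem 11). This covers all constraints $y\ge f(\bar x)$ where $f$ is monotone and $f(\bar x)\ge\max\bar x$.
3. Over ℕ, boundedness is decidable for relations given by existentially quantified systems of linear inequalities (Theorem 19). Without quantifiers, the two maximal bounded classes are generated by constant bounds and, respectively, the clauses
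$$y\ge\max(x_1,\dots,x_k,\ c_1x_1+\dots+c_kx_k+b),\tag{1}$$
$$y\le\min(x_1,\dots,x_k,\ c_1x_1+\dots+c_kx_k+b),\tag{2}$$
where $b$ and the $c_i>0$ are rational (Theorem 20).
4. Over ℤ, the bounded sets of single inequalities fall into three families (Theorem 21). These are close to the classes of [17]. The main new point is that there are no others.

The undecidability proof adapts the weak computation of polynomials due to Rabin and Hack [7]. A related connection between unbounded inductions and arithmetic is known for fixed-point logic on finite structures [1]. The proof of Theorem 11 combines the minimal bad sequence argument of Nash-Williams [15] with closure under minima, familiar from constraint satisfaction [10]. Well-quasi-orders were applied to monotone growing functions by Ehrenfeucht [5].

## 2 Constraint Systems

Throughout, the domain $D$ is ℕ or ℤ.

**Definition 1 (Constraint languages).** A *language* Γ is a finite set of relations over $D$, each of arity at least one. A *clause* is either $R(t_1,\dots,t_k)$ with $R\in\Gamma$, or a *gap clause* $t_1-t_2\ge k$ with $k\in\mathbb N$. Here the $t_i$ are variables or constants from $D$. A *constraint* is a finite conjunction of clauses.

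A *positive formula* is built from clauses using $\wedge,\vee,\exists$. A relation is *positive* over Γ if such a formula defines it. We write $\mathrm{Th}(\Gamma)$ for the first-order theory of $(D,<,\Gamma)$ with constants.

The relations $<$, $\le$ and $=$ are constraints. Conversely, every gap clause is equivalent to a positive formula in $<$ and $=$ with no new constants.

**Definition 2.** A *Γ-system* has finitely many control states, variables and transitions $p\xrightarrow{\alpha,\varphi}q$. Here $\alpha$ is an action and $\varphi$ is a constraint over the variables and their primed copies. A configuration is a pair $(p,\nu)$ of a control state and a valuation in $D$. The transition induces a step $(p,\nu)\xrightarrow{\alpha}(q,\nu')$ whenever $\varphi$ holds with unprimed variables read in $\nu$ and primed variables read in $\nu'$.

For $\Gamma=\emptyset$ and $D=\mathbb Z$ these are the GCS of [13], with explicit control states.

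The *distance* from $s$ to $t$ in a directed graph is the length of a shortest path, or $\infty$ if there is none. The graph has *finite diameter* if its finite distances are bounded.

**Definition 3.** Γ is *bounded* if the configuration graph of every Γ-system has finite diameter. Γ is *Noetherian* if every infinite disjunction of positive formulae, with the same free variables and finitely many constants in total, is equivalent to a finite subdisjunction.

**Lemma 4.**

1. Γ is bounded iff every positive relation $S\subseteq D^n\times D^n$ has finite diameter.
2. If Γ is Noetherian, then it is bounded.
3. Let Δ be a Noetherian language over $D'$ and let $\iota:D\to (D')^r$ be injective. If the images of $D$, of $<$ and of all $R\in\Gamma$ are positive over Δ, then Γ is Noetherian.

*Proof.* (1) After numbering the control states, the step relation of a system is positive. Conversely, write $S$ as $\exists\bar w\bigvee_i\varphi_i(\bar s,\bar s',\bar w)$ with constraints $\varphi_i$. Take the one-state system with variables $\bar s,\bar w$ and transitions $\varphi_i(\bar s,\bar s',\bar w')$. Its runs project exactly onto the $S$-paths, so its diameter bounds that of $S$.

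(2) Apply the definition to the disjunction of the powers of $S$.

(3) Rewrite gap clauses using $<$ and $=$. Replace each variable by $r$ variables ranging over $\iota(D)$, and each constant and relation by its image. This translates positive formulae into positive formulae and introduces only finitely many further constants. ∎

**Example 5.** Over ℕ, consider the relations
$$x+z\le y\qquad\text{and}\qquad y\le\min\bigl(x,z,(x+z)/3\bigr).$$
Each forms a bounded language, by Theorem 11 below. Together they define the step
$$p'=p\ \wedge\ q'=q\ \wedge\ \exists z\,\bigl(x+z\le p\ \wedge\ q\le\min(x',z,(x'+z)/3)\bigr).$$
For $p=3q+1$ this implies $x'\ge x-1$, and it allows $x'=x-1$ whenever $q<x\le2q$. Going from $x=2q$ to $x=q$ therefore takes $q$ steps. So a union of bounded languages can be unbounded.

## 3 Branching-Time Logic for Constraint Systems

EF formulae are given by the grammar
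$$\psi::=\mathit{true}\mid q\mid \mathcal C\mid\neg\psi\mid\psi\wedge\psi\mid\langle\alpha\rangle\psi\mid\mathit{EF}\,\psi,$$
where $q$ is a control state, $\mathcal C$ a clause and $\alpha$ an action. A configuration satisfies $\langle\alpha\rangle\psi$ if some $\alpha$-successor satisfies $\psi$. It satisfies $\mathit{EF}\,\psi$ if some configuration reachable in zero or more steps does. For a fixed language Γ, the *model checking problem* is the following.

> **Input:** A Γ-system, a configuration $s$ and an EF formula $\psi$.
>
> **Question:** Does $s\models\psi$ hold?

## 4 Undecidability for Unbounded Languages

**Theorem 6.** Let Γ be unbounded. Then model checking Γ-systems is undecidable for the fixed formula
$$\psi_0=\langle\mathsf{go}\rangle\bigl(\langle\mathsf{left}\rangle\mathit{EF}\langle\mathsf{ok}\rangle\mathit{true}\ \wedge\ \neg\langle\mathsf{right}\rangle\mathit{EF}\langle\mathsf{ok}\rangle\mathit{true}\bigr).$$
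Moreover, addition and multiplication on ℕ are first-order definable from the order, constants and the reachability relation of a single Γ-system.

*Proof.* We reduce from the undecidable problem of whether an integer polynomial $f$ has a root in $\mathbb N^r$ [12]. Fix a positive relation $S$ of infinite diameter, with distance function $\mathrm{dist}$. Prefixes of shortest paths are shortest, so every natural number occurs as a distance.

For each polynomial $P(n_1,\dots,n_r)$ with coefficients in ℕ we build a program $W_P$ acting on a tuple $\bar s$ of variables. Its transitions are labeled $\tau$, and variables that are not mentioned keep their values.

- $W_0$ does nothing.
- $W_1$ either does nothing or moves $\bar s$ along one $S$-edge, as in Lemma 4(1).
- $W_{P+Q}$ runs $W_P$ and then $W_Q$.
- $W_{n_i\cdot P}$ copies $n_i$ to a fresh variable $c$. It then repeats the following any number of times: take a step with $0\le c'<c$, and run $W_P$.

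The last loop can make any number of iterations from $0$ to $n_i$. By induction, for $\bar n\in\mathbb N^r$, the program $W_P$ can change $\bar s$ into $\bar t$ iff $\mathrm{dist}(\bar s,\bar t)\le P(\bar n)$. Since all distances occur,
$$P(\bar n)>Q(\bar n)\iff\exists\bar s,\bar t.\ \ Q(\bar n)<\mathrm{dist}(\bar s,\bar t)\le P(\bar n).\tag{3}$$

Write $1-f^2=P-Q$ with coefficients of $P,Q$ in ℕ. The system starts in a state $\mathit{init}$ with a $\mathsf{go}$-transition that chooses $\bar s,\bar t$ and $\bar n\ge0$ freely. It then enters $W_P$ by action $\mathsf{left}$ or $W_Q$ by action $\mathsf{right}$. At the end of either program, an $\mathsf{ok}$-transition guarded by $\bar s=\bar t$ leads to a deadlock state. By (3), $\psi_0$ holds initially iff $P(\bar n)>Q(\bar n)$ for some $\bar n$, that is, iff $f$ has a root.

For the last claim, take the disjoint union of $W_{n_1}$, $W_{n_2+n_3}$ and $W_{n_2n_3}$. By (3), comparisons between these three polynomials are definable from its reachability relation. ∎

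## 5 Decidability for Bounded Languages

**Lemma 7.** If Γ is bounded and $\mathrm{Th}(\Gamma)$ is decidable, then one can compute a positive formula for the reachability relation of a given Γ-system.

*Proof.* Let $\rho_n$ define reachability in at most $n$ steps. Use the theory to find an $n$ such that $\rho_{n+1}$ implies $\rho_n$. It exists by boundedness, and $\rho_n$ then defines reachability. ∎

**Theorem 8.** EF model checking is decidable for Γ-systems iff Γ is bounded and $\mathrm{Th}(\Gamma)$ is decidable.

*Proof.* Under the two conditions, Lemma 7 translates EF formulae inductively into first-order formulae, which can be evaluated.

Conversely, boundedness is necessary by Theorem 6. To reduce $\mathrm{Th}(\Gamma)$ to model checking, take a one-state system with an action for each variable and each atom of a given sentence. The former resets that variable arbitrarily, and the latter tests that atom. Existential quantifiers and atoms then become next-step modalities. ∎

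### 5.1 Growth constraints

We now give a general sufficient condition for boundedness. Tuples are compared componentwise.

**Definition 9.** A relation $R$ of arity $k+1\ge1$ on a linear order is a *growth relation* if $(\bar x,y)\in R$ implies

1. $x_i\le y$ for all $i$, and
2. $(\bar z,y)\in R$ for all $\bar z\le\bar x$.

We call $y$ its *head*. A *decay relation* is a growth relation for the reversed order.

No monotonicity in the head is required. In particular, every unary relation is both a growth and a decay relation. The order $<$ and the clauses (1) are growth relations, and the clauses (2) are decay relations.

An infinite sequence in a quasi-order is *bad* if no element is below a later one. A *well-quasi-order* (wqo) has no bad sequence. Finite products and finite disjoint unions of wqos are wqos. So are the finite subsets of a wqo, where $X$ is below $Y$ if each element of $X$ is below some element of $Y$ [8].

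**Lemma 10.** Fix a finite relational signature. The finite linearly ordered structures in which each symbol denotes a growth relation are well-quasi-ordered by the existence of a homomorphism.

*Proof.* Write $A\to A'$ if there is a homomorphism. Suppose there is a bad sequence. Choose one, $A_0,A_1,\dots$, such that each $A_n$ has the least size among structures that continue $A_0,\dots,A_{n-1}$ to a bad sequence. No $A_n$ is empty. Let $\top_n$ be its greatest element, and let $A_n[x]$ be the substructure induced on $\{z:z\le x\}$.

We first show that $\mathcal B=\{A_n[x]:n\in\mathbb N,\ x<\top_n\}$ is a wqo. Otherwise it has a bad sequence $B_0,B_1,\dots$, with $B_i$ taken from $A_{n_i}$. After dropping a prefix, $n_0$ is the least of the $n_i$. Since $B_i\to A_{n_i}$, the sequence $A_0,\dots,A_{n_0-1},B_0,B_1,\dots$ is bad. This contradicts the choice of $A_{n_0}$.

To each fact $R(\bar x,\top_n)$ of $A_n$ assign the *profile*
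$$\bigl(R,\ J,\ (A_n[x_i])_{i\notin J}\bigr),\qquad J=\{i:x_i=\top_n\}.$$
Compare profiles by equality of $(R,J)$ and componentwise by $\to$. This is a wqo. Also, $A_n\setminus\{\top_n\}$ is empty or belongs to $\mathcal B$. Hence there are $n<m$ such that $A_n\setminus\{\top_n\}\to A_m\setminus\{\top_m\}$ and every profile of $A_n$ is below a profile of $A_m$.

Let $G$ be a finite set of homomorphisms witnessing all these comparisons. Each maps an initial segment of $A_n\setminus\{\top_n\}$ into $A_m$, and one is defined on that whole set. Put
$$h(\top_n)=\top_m,\qquad h(z)=\min\{g(z):g\in G,\ z\in\mathrm{dom}\,g\}\quad\text{for } z<\top_n.$$
We check that $h$ preserves each fact $R(\bar x,y)$ of $A_n$.

- Suppose $y<\top_n$. Choose $g\in G$ with $g(y)=h(y)$. As all $x_i\le y$, the map $g$ is defined on $\bar x$. So $R(g(\bar x),h(y))$ holds, and $h(\bar x)\le g(\bar x)$.
- Suppose $y=\top_n$. Let $R(\bar x',\top_m)$ be the fact chosen to dominate its profile. For $i\in J$ we have $h(x_i)=x_i'$. For $i\notin J$ some $g\in G$ maps $A_n[x_i]$ into $A_m[x'_i]$, so $h(x_i)\le x_i'$.

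In both cases Definition 9(2) gives $R(h(\bar x),h(y))$. Thus $A_n\to A_m$, a contradiction. ∎

**Theorem 11.** Suppose that each relation of Γ is a growth relation or is downward closed. Then Γ is Noetherian. The same holds if each is a decay relation or is upward closed.

*Proof.* The two cases are symmetric, so we prove the first. If Γ is not Noetherian, there are positive formulae $\varphi_n$ over finitely many constants, and tuples $\bar u_n\models\varphi_n$, such that $\bar u_m\not\models\varphi_n$ for all $n<m$. Rewrite their gap clauses using $<$ and $=$.

Let $V_n\subseteq D$ be a finite set containing $\bar u_n$, the constants, and witnesses for the quantifiers of $\varphi_n$. Define a structure $A_n$ on $V_n\cup\{\top\}$, with $\top$ a new greatest element. Its relations are:

- the restrictions to $V_n$ of $<$ and of the growth relations of Γ;
- the relation $(R\cap V_n^k)\times\{\top\}$ for each downward closed $R\in\Gamma$ of arity $k$;
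- unary relations marking $V_n$, each constant, and each component of $\bar u_n$.

These are all growth relations. By Lemma 10 there is a homomorphism $A_n\to A_m$ with $n<m$. It maps $V_n$ into $V_m$, preserves $<$ and Γ, fixes the constants, and sends $\bar u_n$ to $\bar u_m$. Hence $\bar u_m\models\varphi_n$, a contradiction. ∎

**Remark 12.** EF is therefore decidable for growth relations definable in any one decidable expansion of $(D,<)$ with constants. For instance, $(\mathbb N,+,2^x)$ has a decidable theory [19]. So one may combine gap clauses with $y\ge x+z$, $y\ge 3x/2$, $y\ge2^x+z$ and congruences.

## 6 Classification of Linear Constraints

A relation is *conjunctive* if it is defined by a formula $\exists\bar z\in\mathbb Z^l\,(A\bar x+A'\bar z\ge\bar c)$ with integer coefficients. It is *polyhedral* if no quantifier is needed. Conjunctive relations include equations and congruences, and every Presburger relation is a finite union of them.

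Until Section 6.4 the domain is ℕ. We discard empty relations, which are positive over every language. For standard facts on polyhedra and integer solutions we refer to [18].

### 6.1 Cones and walls

A conjunctive $R\subseteq\mathbb N^k$ is a projection of the set of nonnegative solutions of a system of linear equations. So one can compute a representation $R=B+M$, with $B$ finite and $M$ a finitely generated submonoid of $\mathbb N^k$. Let $C$ be the real cone generated by $M$.

By Gordan's lemma, $C\cap\mathbb Z^k$ is finitely generated, and each generator has a positive multiple in $M$. Thus $mM\subseteq C\cap m\mathbb Z^k\subseteq M$ for some $m\ge1$. As $M$ is a finite union of translates of $mM$, we can enlarge $B$ to get
$$R=B+(C\cap m\mathbb Z^k).\tag{4}$$

Call $C$ a *Γ-cone* if it arises in this way from a nonempty relation $B+M$ that is positive over Γ. The Γ-cones are closed under projection $C\mapsto C|_I$ onto a set $I$ of coordinates. They are also closed under adding a unit vector as a generator, since this closes the relation upwards in one coordinate.

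**Definition 13.** A *wall* of $C$ is an integer vector $a$ with support $I$, $|I|\ge2$, such that $a\cdot x\ge0$ on $C$ and
$$F_a=\{x|_I:x\in C,\ a\cdot x=0\}$$
has dimension $|I|-1$. A *regular point* of the wall is a rational point in the relative interior of $F_a$. A pair $(i,j)$ is *opposed* if $a_i<0<a_j$. A *wall of Γ* is a wall of a Γ-cone, taken together with that cone.

The relative interior of $F_a$ is open in the hyperplane $a\cdot x=0$ of $\mathbb R^I$. This has two consequences.

- **(W1)** Regular points are dense in $F_a$ and have positive coordinates. In particular, $a$ has coefficients of both signs.
- **(W2)** Let $|I|\ge3$, let $v$ be regular and let $i\ne j$ be in $I$. Every rational close enough to $v_j/v_i$ equals $v_j'/v_i'$ for a regular point $v'$ close to $v$. To see this, vary $v_j$ and compensate in a third coordinate.

**Lemma 14.** Every rational polyhedral cone $C\subseteq\mathbb R_{\ge0}^k$ has a computable *description* consisting of $x\ge0$, some equations $x_l=0$, and finitely many inequalities $a\cdot x\ge0$ given by walls.

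*Proof.* Choose a maximal set $J$ of coordinates that are linearly independent as functions on $C$. Each other coordinate is a linear combination of these. This is either an equation $x_l=0$, or an equation $a\cdot x=0$ for which $a$ and $-a$ are walls.

The cone $C|_J$ has full dimension, so it is defined by its facet inequalities. If such an inequality has support $I$, its facet projects onto a set of dimension $|I|-1$ in $\mathbb R^I$. So it is a wall or has the form $x_l\ge0$. ∎

### 6.2 Sources of unboundedness

**Lemma 15.** Let $S\subseteq\mathbb N^2$ be positive. Suppose that $w\le Ku+K$ for some $K$ and all $(u,w)\in S$, and that $(u,u+1)\in S$ for all large $u$. Then Γ is unbounded.

*Proof.* From a large $u$ all larger numbers are reachable, but only finitely many within a given number of steps. ∎

The second source generalizes Example 5. We first show that each wall can be used as a constraint near its regular points, up to a constant error.

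**Lemma 16.** For each wall $a$ of Γ, with support $I$, there are a positive relation $T\subseteq\mathbb N^I$ and a constant $K$ such that:

1. $a\cdot q\ge-K$ for all $q\in T$;
2. if $v$ is regular, $d\in\mathbb Z^I$ and $a\cdot d\ge K$, then $tv+d\in T$ for all sufficiently large factorials $t$.

*Proof.* After projecting onto $I$ we have a positive relation $R=B+(C\cap m\mathbb Z^I)$ with wall $a$. Put
$$T=\{q\in\mathbb N^I:\exists x\in R.\ a_l(q_l-x_l)\ge0\text{ for all }l\in I\}.$$
This uses only $R$ and $\le$. Claim 1 holds once $K\ge\max_{b\in B}|a\cdot b|$.

Let $H$ be the hyperplane $a\cdot x=0$. The lattice $H\cap m\mathbb Z^I$ spans $H$, so for some $\rho$ every point of $H$ is within distance $\rho$ of it, in the maximum norm. Fix $b\in B$ and require also $K\ge\|a\|_1(\rho+\|b\|_\infty)$.

Let $\sigma$ be the sign vector of $a$, and put $\theta=a\cdot d/\|a\|_1$. Then $d-\theta\sigma\in H$. Choose a lattice point $z$ within distance $\rho$ of it. As $\theta\ge\rho+\|b\|_\infty$, we have $a_l(d_l-b_l-z_l)\ge0$ for all $l$. For large factorials $t$, the point $tv+z$ lies in $F_a\cap m\mathbb Z^I$, and $tv+d\in\mathbb N^I$. Then $x=b+tv+z$ witnesses claim 2. ∎

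A *link* $(a,v,i,j)$ consists of a wall $a$ of Γ, a regular point $v$, and distinct coordinates $i,j$ in the support, called its *entry* and *exit*. Its *ratio* is $v_j/v_i$. A *cycle* is a cyclic sequence of links with two properties: the ratios multiply to $1$, and the coefficients at each exit and at the following entry have opposite signs.

**Lemma 17.** If some cycle contains a wall with at least three nonzero coefficients, then Γ is unbounded.

*Proof.* Number the links $(a^r,v^r,i_r,j_r)$, $1\le r\le n$, so that the support of $a^n$ contains some $l\notin\{i_n,j_n\}$. Since the ratios multiply to $1$, we can rescale the points to get $v^r_{i_r}=w_{r-1}$ and $v^r_{j_r}=w_r$, with $w_0=w_n$. Let $\sigma_r$ be the sign of $a^r_{j_r}$, and put $\sigma_0=\sigma_n$. Take relations $T_r$ and a common $K$ from Lemma 16.

Define a positive relation $S$ as follows. It relates $(u_0,\bar p)$ to $(u_n,\bar p)$ if there are $u_1,\dots,u_{n-1}$ such that each $T_r$ holds with $u_{r-1}$ at the entry, $u_r$ at the exit, and its own components of $\bar p$ elsewhere.

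Let $t$ be a large factorial and $e\in\mathbb N$. Set each component of $\bar p$ to the corresponding coordinate of $tv^r$, but add $\mathrm{sgn}(a^n_l)\,e$ at coordinate $l$ of the last link. Write $u_r=tw_r+\sigma_r\delta_r$. The argument of $T_r$ is then $tv^r+d^r$, where the sign condition gives
$$a^r\cdot d^r=|a^r_{j_r}|\,\delta_r-|a^r_{i_r}|\,\delta_{r-1}+\begin{cases}|a^n_l|\,e&\text{if }r=n,\\0&\text{otherwise.}\end{cases}$$
Put $\mu=\prod_r|a^r_{i_r}/a^r_{j_r}|$ and $\gamma=|a^n_l/a^n_{j_n}|$. There is a constant $L$, independent of $t$, $e$ and $\delta_0$, with two properties.

- (i) Every $S$-step satisfies $\delta_n\ge\mu\delta_0-\gamma e-L$. This follows by chaining the inequalities $a^r\cdot d^r\ge-K$.
- (ii) If integers $\delta_0,\delta_n$ satisfy $\delta_n\ge\mu\delta_0-\gamma e+L$, then the step exists for all large factorials $t$. Indeed, choose $\delta_1,\dots,\delta_{n-1}$ successively as the least integers with $a^r\cdot d^r\ge K$. The assumption gives $a^n\cdot d^n\ge K$, and Lemma 16(2) applies.

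Fix $e$ with $\gamma e\ge L+1$. By (ii), the step from $\delta$ to $\delta-1$ exists for large $t$ whenever $\mu\delta\le\delta$. So for each $N$ and a suitable $t$, there is a path from $\delta=0$ to $\delta=-N$ if $\mu\ge1$, and from $\delta=N$ to $\delta=0$ if $\mu<1$.

By (i), $k$ steps from $\delta$ end at a value of at least $\mu^k\delta-L_k$, with $L_k$ independent of $N$ and $t$. In both cases the distance between the endpoints therefore tends to infinity with $N$. ∎

**Lemma 18.** Let Γ be bounded.

1. Either all walls of Γ have exactly one positive coefficient, or all have exactly one negative coefficient.
2. If $(i,j)$ is opposed in a wall $a$ of Γ, then $x_i\le x_j$ on $F_a$.
3. If $(i,j)$ is opposed in a wall of a Γ-cone $C$, then $x_i\le Kx_j$ on $C$ for some $K$.

*Proof.* (1) Otherwise some wall $a$ is negative at distinct $i,j$, and some wall $a'$ is positive at distinct $k,l$. For regular points $v,v'$, the links
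$$(a,v,i,j),\quad(a',v',k,l),\quad(a,v,j,i),\quad(a',v',l,k)$$
form a cycle. By (W1), $a$ has a third nonzero coefficient. This contradicts Lemma 17.

(2) Otherwise $v_i>v_j$ at some regular point $v$. We distinguish two cases.

Suppose first that $v_i>v_l$ for all $l$ with $a_l>0$. Let $R$ be the positive relation (4) belonging to the wall, projected onto its support. Relate $u$ to $w$ if some $x\in R$ has $w\le x_i$ and $x_l\le u$ for all $l$ with $a_l>0$. As $a\cdot x$ is bounded below on $R$, this implies $w\le Ku+K$ for some $K$.

Scale $v$ so that $b+tv\in R$ for some $b$ and all $t\in\mathbb N$. Put $\eta=\max_{a_l>0}v_l$. For large $u$, the choice $t=\lfloor(u-\|b\|_\infty)/\eta\rfloor$ relates $u$ to $u+1$, because $v_i>\eta$. This contradicts Lemma 15.

In the remaining case, $v_l\ge v_i>v_j$ for some $l$ with $a_l>0$. So the support has at least three elements, and by (W2) we may assume $\rho=v_l/v_i>1$. Also by (W2), links from $i$ to $j$ realize every rational ratio in some interval $(\alpha,\beta)$ with $0<\alpha<\beta<1$.

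Choose $n$ with $(\beta/\alpha)^n>\rho$. Then $\alpha^n<\rho^{-n'}<\beta^n$ for some $n'\ge1$. Hence $\rho^{-n'}$ is a product of $n$ rationals in $(\alpha,\beta)$: take $n-1$ of them close to its $n$-th root. The corresponding links and $n'$ copies of $(a,v,i,l)$ form a cycle, contradicting Lemma 17.

(3) If $a_j$ is the only positive coefficient, then $|a_i|x_i\le a_jx_j$ on $C$. Otherwise, by (1), $a_i$ is the only negative coefficient. Rename the support so that the wall reads $y\le c_1x_1+\dots+c_kx_k$ with all $c_l>0$. We show that $y\le x_1$ on $C$.

Project $C$ onto the support and add the unit vectors of $x_1,\dots,x_k$ as generators. The result $\hat C$ is a Γ-cone of full dimension. For $\bar x\ge0$ let
$$g(\bar x)=\max\{y:(\bar x,y)\in\hat C\}.$$
Then $g$ is the minimum of the linear forms $\ell$ for which $y\le\ell(\bar x)$ is a facet inequality of $\hat C$. Each $\ell$ is nonzero with nonnegative coefficients, so each of these inequalities is a wall of Γ. By (2), if $g(\bar x)=\ell(\bar x)$ and $\ell$ has a positive coefficient at $x_1$, then $\ell(\bar x)\le x_1$.

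Let $v$ be a regular point of the original wall. The function $t\mapsto g(t,v_2,\dots,v_k)$ is concave and piecewise linear, and it has slope $c_1>0$ near $v_1$. So on some interval $(0,\varepsilon)$ it is given by one form $\ell$ with a positive coefficient at $x_1$. On that interval $\ell(t,v_2,\dots,v_k)\le t$. As $v_2,\dots,v_k>0$, this forces $\ell(\bar x)=cx_1$ with $c\le1$. Hence $y\le x_1$ on $\hat C$, and so on $C$. ∎

### 6.3 The criterion over the natural numbers

Let Γ consist of conjunctive relations. For each $R\in\Gamma$ fix a representation (4) and a description of its cone. Call $c\in\mathbb N$ a *barrier* if
$$x_i\ge c\ \Longrightarrow\ x_j\ge c$$
holds for all $R\in\Gamma$, all $x\in R$, and all opposed pairs $(i,j)$ of walls in the description for $R$. We can now prove the main result.

**Theorem 19.** A language Γ of conjunctive relations over ℕ is bounded iff it is Noetherian, iff both of the following hold.

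- **(Sign)** The walls in the descriptions all have exactly one positive coefficient, or all have exactly one negative coefficient.
- **(Barrier)** There are infinitely many barriers.

These conditions are decidable from defining formulae for Γ.

*Proof.* The descriptions are computable and (Barrier) is a Presburger sentence, so the conditions are decidable. Noetherian languages are bounded by Lemma 4.

Suppose that Γ is bounded. Then (Sign) holds by Lemma 18(1). Relate $u$ to $w$ if $x_j\le u$ and $w\le x_i$ for some $R$, $x$ and $(i,j)$ as in the definition of barriers. This relation is positive. By (4) and Lemma 18(3), it implies $w\le Ku+K$ for some $K$. It contains $(c-1,c)$ whenever $c$ is not a barrier. So Lemma 15 gives (Barrier).

Now suppose that both conditions hold. The barriers form an infinite Presburger set containing $0$, so consecutive barriers differ by at most some $K$. Let $\pi(u)$ be the largest barrier that is at most $u$. For $x\in R$ and opposed $(i,j)$ we have
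$$\pi(x_i)\le\pi(x_j).\tag{5}$$
We apply Lemma 4(3) to $\iota(u)=(\pi(u),u-\pi(u))$. The second component takes finitely many values, so $\iota(\mathbb N)$ is a finite union of products of unary relations. The image of $<$ is the lexicographic order on this set.

Split $R\in\Gamma$ into finitely many parts by fixing the vector $b\in B$ in (4) and the vector $e=x-\pi(x)$. In terms of $p=\pi(x)$, each part is defined by unary conditions and, for each wall $a$ of the description, the condition
$$a\cdot p\ge a\cdot(b-e)\ \ \wedge\bigwedge_{(i,j)\text{ opposed in }a}p_i\le p_j.\tag{6}$$
By (5), including the order conditions does not change the part.

If $a$ has one positive coefficient, then (6) is a growth relation with that coordinate as head. If it has one negative coefficient, then (6) is a decay relation with that coordinate as head. By (Sign), all images are therefore positive over a finite language of growth relations, or over one of decay relations. Theorem 11 and Lemma 4(3) show that Γ is Noetherian. ∎

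For example, $y\le2x$ violates (Barrier), and the language of Example 5 violates (Sign). The relation "$x$ is odd and $y\ge x-1$" is bounded, with the even numbers as barriers. For polyhedral relations such periodic effects disappear.

**Theorem 20.** A language of polyhedral relations over ℕ is bounded iff one of the following holds.

1. Each of its relations is a finite union of conjunctions of bounds $x\ge c$, $x\le c$ and clauses (1).
2. Each is a finite union of conjunctions of such bounds and clauses (2).

Neither of these two classes contains the other.

*Proof.* Both classes are Noetherian by Theorem 11 and Lemma 4(3). Example 5 then shows that neither contains the other.

Conversely, let Γ be bounded and $R\in\Gamma$. Since $R$ is polyhedral, $R+(C\cap\mathbb Z^k)\subseteq R$, so we may take $m=1$ in (4). For every opposed pair $(i,j)$ in the description, (5) gives $x_i-x_j\le K$ on $R$. Hence $x_i\le x_j$ on $C$.

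We claim that $x_i$ is bounded on $\{x\in R:x_i>x_j\}$. Otherwise this set contains an infinite sequence within one translate $b+C$, with $x_i$ strictly increasing and $x_i-x_j$ constant. Apply Dickson's lemma to the coordinates of $x-b$ and the values $a\cdot(x-b)$ of the walls. This yields distinct members $x,x'$ with $x'-x\in C$. Scaling gives a rational $w\in C$ with $w_i=w_j=1$.

Multiply the coordinates of $w$ that are below $1$ by $0$, and those above $1$ by a common denominator. Call the resulting integer vector $w'$. The factors are nondecreasing in the value of the coordinate. So in each wall, the factors at positive coefficients are at least those at negative coefficients, and therefore $w'\in C$. The points $x+tw'\in R$, $t\in\mathbb N$, show that no $c\ge x_i$ is a barrier. This contradiction proves the claim.

So there is a $\theta$ such that, on $R$ and for all opposed pairs, $x_i\ge\theta$ implies $x_i\le x_j$. Split each $b+(C\cap\mathbb Z^k)$ according to which coordinates are below $\theta$ and what their values are. Substitute these values into the wall inequalities.

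If an inequality still has coefficients of both signs, we may add $x_i\le x_j$ for its remaining opposed pairs. It then becomes a clause (1) or (2), according to the case of (Sign). Any other inequality defines an upward or downward closed set. By Dickson's lemma, such a set is a finite union of conjunctions of bounds. ∎

### 6.4 Inequalities over the integers

Now let $D=\mathbb Z$, and let each relation of Γ be a single inequality $\sum_ia_ix_i\ge b$. We normalize so that $b$ is an integer and the $a_i$ are nonzero integers with greatest common divisor $1$. We omit gap clauses and inequalities in one variable, as they are always available.

**Theorem 21.** Such a language is bounded iff it is Noetherian, iff one of the following holds.

1. All coefficients in Γ are positive.
2. All coefficients in Γ are negative.
3. For some $c\in\mathbb Z$, each inequality is $x+y\ge b$ with $b\ge c$, or $x+y\le b$ with $b\le c$.

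*Proof.* In cases 1 and 2, Γ is Noetherian by Theorem 11. In case 3, every relation is positive over $x+y\ge c$ and $x+y\le c$. Encode $x$ by the sign and the absolute value of $2x-c$, with signs coded as $0,1,2$. These two relations and $<$ depend only on the signs and on the order of the absolute values. The image of ℤ is definable with unary relations. So Lemma 4(3) and Theorem 11 apply.

For the converse, we note two kinds of relations $S\subseteq\mathbb Z^2$ of infinite diameter.

- (a) The relation $w\ge u-k$, for $k\ge1$.
- (b) Any $S$ that contains $\{w\ge\lambda u+K\}$ and is contained in $\{w\ge\lambda u-K\}$, where $\lambda>0$ and $\lambda\ne1$.

In (b), the step from $u$ to $u-1$ exists for all large $u$ if $\lambda<1$, and for all sufficiently negative $u$ if $\lambda>1$. On the other hand, $k$ steps from $u$ end at $\lambda^ku-K_k$ or above, for a constant $K_k$. So the distances are unbounded.

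Let Γ be bounded, and suppose that an inequality has $a_i<0<a_j$. Substituting constants for its other variables gives $a_jw\ge|a_i|u+b'$, so $a_j=|a_i|$ by (b). A third variable would make $b'$ arbitrarily negative, contrary to (a). Thus the inequality is $w-u\ge b$, and $b\ge0$ by (a). This is a gap clause, which we omitted. Hence each inequality has coefficients of one sign.

Suppose that both signs occur. Take any inequality of each kind and two variables in each, and substitute constants for the rest. We obtain the positive relation
$$\exists z\,(\beta u+\beta'z\le c_1\ \wedge\ \alpha z+\alpha'w\ge c_2),\qquad\alpha,\alpha',\beta,\beta'>0.$$
It lies between two half-planes as in (b), with $\lambda=\alpha\beta/(\alpha'\beta')$. So $\lambda=1$. Exchanging $\alpha$ and $\alpha'$ shows that $\alpha=\alpha'$ and $\beta=\beta'$.

By normalization all coefficients are then $\pm1$, and the relation is $w\ge u+c_2-c_1$. By (a), $c_2\ge c_1$ for every choice of constants. So neither inequality has a third variable, and case 3 holds. ∎

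**Remark 22.** Boundedness is also decidable for conjunctive languages over ℤ that contain $x+y=0$. Restrict each relation to each closed orthant and take absolute values. This gives a conjunctive language $\Gamma'$ over ℕ whose relations are positive over Γ, so $\Gamma'$ is bounded if Γ is. Conversely, if $\Gamma'$ is bounded then it is Noetherian by Theorem 19. So is Γ, by Lemma 4(3) applied to sign and absolute value.

## 7 Applications

Let $\tau$ be a silent action. Write $\overset{\tau}{\Rightarrow}$ for a possibly empty sequence of $\tau$-steps. For $\alpha\ne\tau$, write $\overset{\alpha}{\Rightarrow}$ for an $\alpha$-step preceded and followed by such sequences. A *weak bisimulation* is a symmetric relation in which every $\alpha$-step from one of two related states is matched by an $\overset{\alpha}{\Rightarrow}$-step from the other, with related targets. We write $\approx$ for the largest one.

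We use the characteristic formulae of Jančar, Kučera and Mayr [9]. Given a state $f$ of a finite system, one can construct an EF formula, with next-step modalities referring to $\overset{\alpha}{\Rightarrow}$, that holds in a state $s$ of any system over the same actions iff $s\approx f$.

**Theorem 23.** If Γ is bounded and $\mathrm{Th}(\Gamma)$ is decidable, then weak bisimilarity between Γ-systems and finite systems is decidable. If Γ is unbounded, it is undecidable for one fixed finite system.

*Proof.* Lemma 7, applied also to the subsystem of $\tau$-transitions, makes reachability and all weak steps effectively definable. So characteristic formulae can be evaluated.

For the second claim, consider the following states.

- $Y_0$ has no transitions.
- $Y_1$ has an $\mathsf{ok}$-step and a $\tau$-step to $Y_0$.
- $X_{ij}$, for $i,j\in\{0,1\}$, has a $\mathsf{left}$-step to $Y_i$ and a $\mathsf{right}$-step to $Y_j$.
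- $Z$ has $\mathsf{go}$-steps to $X_{00}$, $X_{01}$ and $X_{11}$.

Modify the system from Theorem 6 in two ways. Add a $\tau$-transition from every state of $W_P$ and $W_Q$ to the deadlock state. Add $\mathsf{go}$-transitions from $\mathit{init}$ to copies of $X_{00}$, $X_{01}$ and $X_{11}$.

A configuration inside either program is now weakly bisimilar to $Y_1$ if it can reach an $\mathsf{ok}$-step, and to $Y_0$ otherwise. So each $\mathsf{go}$-successor of the initial configuration is weakly bisimilar to some $X_{ij}$. These four states are pairwise inequivalent, as their visible traces differ. The class of $X_{10}$ occurs iff $\psi_0$ holds. Hence the initial configuration is weakly bisimilar to $Z$ iff the polynomial has no root. ∎

A *Datalog program* over Γ is a finite set of rules $P(\bar x)\leftarrow\varphi\wedge P_1(\bar x_1)\wedge\dots\wedge P_k(\bar x_k)$, where $\varphi$ is a constraint. Bottom-up evaluation starts from empty predicates and applies all rules in rounds.

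**Theorem 24.** Let Γ consist of conjunctive relations over ℕ, or of single linear inequalities over ℤ. The following are equivalent.

1. Γ satisfies the criterion of Theorem 19 or Theorem 21, respectively.
2. EF model checking is decidable for Γ-systems.
3. Weak bisimilarity between Γ-systems and finite systems is decidable.
4. Every Γ-system has a semilinear, that is, Presburger definable, reachability relation.
5. Bottom-up evaluation of every Datalog program over Γ stabilizes after finitely many rounds.

*Proof.* $\mathrm{Th}(\Gamma)$ is decidable, because Presburger arithmetic is. If 1 holds, then Γ is Noetherian and bounded. So 2, 3 and 4 follow from Theorems 8 and 23 and Lemma 7. The rounds of a Datalog program produce increasing positive relations that use only the constants of the program. This gives 5.

If 1 fails, then Γ is unbounded, and 2 and 3 fail by Theorems 6 and 23. So does 4, by Theorem 6, since multiplication is not Presburger definable. Finally, the program for the transitive closure of a positive relation of infinite diameter does not stabilize. ∎

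## 8 Conclusion and Open Questions

For extensions of gap-order constraints with a decidable theory, EF model checking is decidable exactly when all systems have finite diameter. Growth and decay relations guarantee this. For conjunctive linear constraints over ℕ they are the only way to obtain it, up to the encoding of numbers used in Theorem 19.

The dichotomy of Theorem 8 holds for all languages, but our effective classification has two limits. It does not cover arbitrary conjunctive relations over ℤ. Nor does it cover general Presburger relations such as $y\ne2x$, where a system may use a disjunction without being able to test its parts. We leave open whether boundedness is decidable in these cases, and whether every bounded Presburger language is Noetherian. We also give no complexity bounds. The cost of EF model checking for the two maximal classes of Theorem 20 remains to be determined.
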